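\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Lem}[Theorem]{Lemma}
\newtheorem{conj}[Theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{Rem}[Theorem]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[The critical level for Wasserstein quantiles]{The critical confidence level for worst-case quantiles of the empirical Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Which law on $[0,1]$ maximises the $\alpha$-quantile of the Wasserstein distance to the empirical measure of $N$ samples? We show that the answer changes discontinuously at a critical level $\alpha_*\in(0.507,0.683)$. Above $\alpha_*$ and for large $N$, the fair coin on $\{0,1\}$ is within $1/N$ of the worst case. This order is sharp, and it follows from an exact finite-sample tail comparison. At all but countably many levels below $\alpha_*$, including the median, no mixture of the fair coin and the uniform law is even asymptotically optimal. These results strengthen a theorem of Cohen, Tegn\'er and Wiesel above $\alpha_*$ and correct it below.
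\end{abstract}

\maketitle

\section{Notation and main result}

A Wasserstein ball around the empirical measure is a valid confidence region only if its radius suffices for the least favourable sampling law. This paper studies when, on the unit interval, that law is the fair coin, and how accurately the fair coin then gives the radius.

Let $\mathfrak P$ be the set of probability measures on $[0,1]$, with the weak topology. For $\P\in\mathfrak P$ write $F_\P$ for the distribution function, $\P^\otimes$ for the law of an i.i.d.\ sequence, and $\hat\P_N$ for the empirical measure of its first $N$ terms. The $1$-Wasserstein distance is $\cW(\P,\P')=\int_0^1|F_\P-F_{\P'}|\,dx$. With $\cU$ the uniform law on $[0,1]$, put
\[
\P^\lambda=\lambda\,\frac{\delta_0+\delta_1}{2}+(1-\lambda)\,\cU,\qquad \lambda\in[0,1],
\]
so that $\P^1$ is the fair coin. Throughout, $Z$ is standard normal with density $\phi$ and distribution function $\Phi$. We set $\bar\Phi=1-\Phi$, $\Psi=2\Phi-1$, $\bar\Psi=1-\Psi$, $\psi=\Psi'$ and $z_\alpha=\Psi^{-1}(\alpha)$.

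The limit law of $\sqrt N\,\cW(\hat\P_N,\P)$ is given by del Barrio, Gin\'e and Matr\'an \cite{BGM}; see \cite{BL} for an account of the one-dimensional theory. Concentration inequalities are proved in \cite{Boi,FG}, and explicit bounds on the mean in \cite{Fou}. These do not identify the worst-case quantile. For $\alpha\in(0,1)$ define
\begin{gather*}
Q_N(\alpha;\P)=\inf\{t:\P^\otimes(\cW(\hat\P_N,\P)\le t)\ge\alpha\},\\
Q_N^*(\alpha)=\sup_{\P\in\mathfrak P}Q_N(\alpha;\P),
\end{gather*}
and call $\P$ \emph{$\alpha$-optimal} if $Q_N^*(\alpha)-Q_N(\alpha;\P)=o(N^{-1/2})$.

The problem of finding such measures was posed by Cohen, Tegn\'er and Wiesel. Their main result \cite[Theorem 1.1]{CTW} asserts that for all $\alpha$ and $\epsilon>0$ there is $\lambda$ with
\begin{equation}\label{eq:ctw}
Q_N^*(\alpha)-Q_N(\alpha;\P^\lambda)\le\epsilon N^{-1/2}\quad\text{for large }N,
\end{equation}
where $\lambda\to0$ as $\alpha\downarrow0$ and $\lambda\to1$ as $\alpha\uparrow1$. The other closely related result is the inequality of Sz\'ekely and Bakirov \cite{SB} for Gaussian quadratic forms (Lemma \ref{lem:known}(iv) below). Combined with Cauchy--Schwarz and Gaussian approximation, it shows that $\P^1$ is $\alpha$-optimal for $\alpha\ge0.785$. We prove the following.

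\begin{Theorem}\label{thm:main}
There is a level $\alpha_*=\Psi(z_*)$ with
\[
0.507<\alpha_*\le\Psi(1)<0.683
\]
for which the following hold.
\begin{enumerate}[(a)]
\item $\P^1$ is $\alpha$-optimal if and only if $\alpha\ge\alpha_*$. It is the only $\alpha$-optimal measure if and only if $\alpha>\alpha_*$. Some neighbourhood of $\P^1$ contains no $\alpha$-optimal measure for any $\alpha\in[1/2,\alpha_*)$.

\item For each compact $J\subset(z_*,\infty)$ there is $N_0$ such that, if $N\ge N_0$, $2\sqrt N\,t\in J$ and $N(t+1/2)\in\mathbb Z$, then for all $\P\in\mathfrak P$
\[
\P^\otimes\big(\cW(\hat\P_N,\P)\ge t\big)\le2^{-N}\sum_{|k-N/2|\ge Nt}\binom Nk ,
\]
with equality if and only if $\P=\P^1$.

\item If $\alpha>\alpha_*$, then
\[
Q_N^*(\alpha)-Q_N(\alpha;\P^1)\le\frac1N\quad\text{for all large }N,
\]
and the left side is at least $1/(2N)$ for infinitely many $N$. Moreover
\[
\limsup_{N\to\infty}N\Big(Q_N^*(\alpha)-\frac{z_\alpha}{2\sqrt N}\Big)=\frac12 .
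\]

\item For every $\alpha\in[1/2,\alpha_*)$, and for all but countably many $\alpha\in(0,1/2)$, no $\P^\lambda$ is $\alpha$-optimal, and \eqref{eq:ctw} fails for all $\lambda$ once $\epsilon$ is small.

\item For every $\alpha\in(0,1)$ there are $\alpha$-optimal measures. Each satisfies $Q_N^*(\alpha)-Q_N(\alpha;\P)=O(N^{-1}\log N)$. As $\alpha\downarrow0$ they converge weakly to $\cU$.
\end{enumerate}
\end{Theorem}

\begin{Rem}
At all customary confidence levels one may thus take $\lambda=1$ in \eqref{eq:ctw} and replace $\epsilon N^{-1/2}$ by $1/N$. Part (d), on the other hand, contradicts \cite[Theorem 1.1]{CTW}. The proof of \cite[Proposition 2.2]{CTW} treats the probability that a discretised bridge lies in an $\ell_1$-ball as a symmetric function of the interior weights, but permuting increments does not preserve this ball. We use no result of \cite{CTW}.

We do not determine the exact value of $\alpha_*$ or a formula for the optimal measures below it, and our $N_0$ is not explicit.
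\end{Rem}

Section \ref{sec:bridge} passes to the Gaussian limit and locates the critical level. Section \ref{sec:below} treats the levels below it. Section \ref{sec:proof} gives a finite-sample comparison near the fair coin and completes the proof. Section \ref{sec:app} contains an application and a conjecture.

\section{Brownian bridge approximation and the critical level}\label{sec:bridge}

To $\P$ associate the image $\mu$ of $\cU$ under $F_\P$. Since $F_\P$ is a quantile function of $\mu$, this map is a homeomorphism of $\mathfrak P$. It sends $\P^1$ to $\delta_{1/2}$, and for $\lambda<1$ it sends $\P^\lambda$ to the uniform law on $[\lambda/2,1-\lambda/2]$. We call $\mu$ $\alpha$-optimal when $\P$ is.

Let $B$ be a standard Brownian bridge and $U_1,U_2,\dots$ be i.i.d.\ with law $\cU$. Put
\begin{gather*}
\beta=2B,\qquad \beta_N(u)=\frac2{\sqrt N}\sum_{i=1}^N(1_{\{U_i\le u\}}-u),\\
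T_\mu=\int|\beta|\,d\mu,\qquad T_{\mu,N}=\int|\beta_N|\,d\mu .
\end{gather*}
By the quantile transformation, $2\sqrt N\,\cW(\hat\P_N,\P)$ has the law of $T_{\mu,N}$. Let $G_\mu$ and $q_\mu$ be the distribution and quantile functions of $T_\mu$. In particular $G_{\delta_{1/2}}=\Psi$. The letters $c,C$ denote positive constants that may change from line to line. We need four known results.

\begin{Lem}\label{lem:known}
Let $G$ be the distribution function of a continuous seminorm, not a.s.\ zero, of a centred Gaussian element of a separable Banach space.
\begin{enumerate}[(i)]
\item (Ehrhard \cite{Ehr}) $\Phi^{-1}\circ G$ is concave on $(0,\infty)$. In particular $G$ is continuous there, with positive one-sided derivatives.
\item (Lata\l a and Oleszkiewicz \cite{LO}) $\Psi^{-1}(G(z))/z$ is nondecreasing in $z>0$.
\item (Koml\'os, Major and Tusn\'ady \cite{KMT}) For $N\ge2$ there is a coupling with $\Pr(\|\beta_N-\beta\|_\infty>CN^{-1/2}\log N)\le1/N$.
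\item (Sz\'ekely and Bakirov \cite{SB}) If $V$ is a positive semidefinite quadratic form in centred Gaussian variables and $\E V\le\theta$, then $\Pr(V\ge y)\le\bar\Psi(\sqrt{y/\theta})$ for $y\ge1.54\,\theta>0$.
\end{enumerate}
\end{Lem}

\begin{Lem}\label{lem:approx}
The functions $G_\mu(z)$, $z>0$, and $q_\mu(\alpha)$ are jointly continuous, and $q_\mu$ is locally Lipschitz uniformly in $\mu$. For fixed $\alpha$, uniformly in $\P$,
\[
2\sqrt N\,Q_N(\alpha;\P)=q_\mu(\alpha)+O(N^{-1/2}\log N).
\]
Hence $\mu$ is $\alpha$-optimal if and only if it maximises $q_\mu(\alpha)$, and it then minimises $\nu\mapsto G_\nu(z)$ at $z=q_\mu(\alpha)$.
\end{Lem}

\begin{proof}
If $\mu_n\Rightarrow\mu$ then $T_{\mu_n}\to T_\mu$ a.s. By (i), either $T_\mu=0$ or $G_\mu$ is continuous and strictly increasing on $[0,\infty)$. This gives continuity. The function $q_\mu\circ\Phi$ is convex by (i), nonnegative, and bounded by the corresponding function for $\|\beta\|_\infty$. This gives the Lipschitz bound. By (iii), the $\alpha$-quantile of $T_{\mu,N}$ lies between the two numbers $q_\mu(\alpha\pm1/N)\pm CN^{-1/2}\log N$.
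\end{proof}

By (ii) and Proposition \ref{prop:one} below, there is a finite $z_*$ such that, for $z>0$,
\begin{equation}\label{eq:zstar}
G_\mu(z)\ge\Psi(z)\ \text{ for all }\mu\quad\Longleftrightarrow\quad z\ge z_* .
\end{equation}
For a lower bound take $\mu=(\delta_{3/8}+\delta_{5/8})/2$, which corresponds to $\P=\frac38\delta_0+\frac14\delta_{1/2}+\frac38\delta_1$. Then $T_\mu=\max_\pm|\beta(3/8)\pm\beta(5/8)|/2$. The two Gaussian variables here are independent, with variances $3/4$ and $3/16$. So
\[
G_\mu(0.686)<\Psi(0.7922)\Psi(1.5843)<0.5718\cdot0.8869<0.5072<\Psi(0.686).
\]
Thus $z_*>0.686$ and $\alpha_*:=\Psi(z_*)>0.507$.

The upper bound needs two lemmas. The first says that Cauchy--Schwarz cannot be sharp at both ends of a sublevel set.

\begin{Lem}\label{lem:interval}
Let $\E Y=0$, $\E Y^2=V<1$ and $\rho=\sqrt{1-V}$. Then $\{x:\E|x+Y|\le1\}=[-r_-,r_+]$, where $r_\pm\in[\rho,1]$ and $r_++r_-\ge1+\rho$.
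\end{Lem}

\begin{proof}
The convex function $\E|x+Y|$ lies between $|x|$ and $\sqrt{x^2+V}$, so $r_\pm\in[\rho,1]$. At the endpoints, $2\E(Y+r_+)^-=1-r_+$ and $2\E(Y-r_-)^+=1-r_-$. By the arithmetic--geometric mean inequality,
\[
(Y-r_-+r_+)^2\ge4r_+(Y-r_-)^++4r_-(Y+r_+)^- .
\]
Taking expectations and rearranging gives $(r_++r_--1)^2\ge1-V>0$. The same holds for $\tau Y$, $0\le\tau\le1$. The endpoints are continuous in $\tau$ and equal $1$ at $\tau=0$, so $r_++r_--1$ stays positive.
\end{proof}

The second lemma uses the Markov structure of the bridge. Its proof is a matrix form of the classical Sturm--Liouville relation between the characteristic determinant and the norming constants.

\begin{Lem}\label{lem:trace}
Let $0<u_1<\dots<u_n<1$ and $\Sigma_{ij}=u_i\wedge u_j-u_iu_j$. Let $\mathbf c=(c_i)$ be a probability vector with positive entries, $y=\Sigma\mathbf c$ and $s=4\mathbf c^{\top}y$. Then $\sum_ic_i\Sigma_{ii}/y_i\le1-\log s$.
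\end{Lem}

\begin{proof}
As $s\le1$, we may assume $n\ge2$. Let $D=\operatorname{diag}(c_i/y_i)$. The matrix $\Sigma D$ has positive entries, is similar to a positive definite matrix, and fixes $y$. By Perron--Frobenius its eigenvalues are $1$ and $\kappa_2,\dots,\kappa_n\in(0,1)$.

Put $p_i=u_{i+1}-u_i$, with $u_0=0$ and $u_{n+1}=1$. Then $\det\Sigma=p_0\cdots p_n$, and $M=\Sigma^{-1}-D$ is symmetric and tridiagonal with off-diagonal entries $-1/p_1,\dots,-1/p_{n-1}$. Its kernel is spanned by $y$, so $\operatorname{adj}M=\gamma yy^\top$ for some $\gamma$. The corner entry gives $\gamma y_1y_n=(p_1\cdots p_{n-1})^{-1}$. With $m=\sum c_iu_i$ we have $y_1=p_0(1-m)$ and $y_n=p_nm$, so $\gamma\det\Sigma=1/(m(1-m))\ge4$. Therefore
\[
\prod_{j\ge2}(1-\kappa_j)=-\frac{d}{dx}\Big|_{x=1}\det(I-x\Sigma D)=\gamma\det\Sigma\cdot y^\top Dy\ge s .
\]
It follows that $\operatorname{tr}(\Sigma D)-1=\sum_{j\ge2}\kappa_j\le-\log s$.
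\end{proof}

\begin{Prop}\label{prop:one}
$G_\mu(1)\ge\Psi(1)$ for every $\mu$. Hence $z_*\le1$.
\end{Prop}

\begin{proof}
By continuity, assume $\mu=\sum c_i\delta_{u_i}$ with the notation of Lemma \ref{lem:trace} and $s<1$. The variable $\xi=\int\beta\,d\mu$ has variance $s$. Put
\[
k_i=4y_i/s,\quad \pi_i=c_ik_i,\quad Y_i=\beta(u_i)/k_i-\xi,\quad V=\sum\pi_iY_i^2 .
\]
Then $(Y_i)$ is independent of $\xi$, $\sum\pi_i=1$, $\sum\pi_iY_i=0$ and $T_\mu=\sum\pi_i|\xi+Y_i|$. By Lemma \ref{lem:trace},
\[
\E V=s\Big(\sum c_i\Sigma_{ii}/y_i-1\Big)\le\theta:=-s\log s\le1/e .
\]
Let $w=s^{-1/2}$. On $\{V<1\}$, Lemma \ref{lem:interval} and the concavity of $\Psi$ give
\[
\Pr(T_\mu\le1\mid Y)\ge\tfrac12\big(\Psi(w)+\Psi(w\sqrt{1-V})\big).
\]
The function $x\psi(x)/\Psi(x)=1/\int_0^1e^{x^2(1-r^2)/2}dr$ is decreasing and at most $1$. Hence $\Psi(w\rho)/\Psi(w)\ge\Psi(\rho)/\Psi(1)$ for $0\le\rho\le1$, and
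\begin{equation}\label{eq:loss}
G_\mu(1)\ge\Psi(w)\big(1-\E\Lambda(V)\big),
\end{equation}
where $\Lambda(x)=\frac12\big(1-\Psi(\sqrt{1-x})/\Psi(1)\big)$ for $x<1$ and $\Lambda(x)=1$ otherwise.

The function $\Lambda$ is convex on $[0,1)$, with $\Lambda(0)=0$, $\Lambda(0.36)<0.078$, $\Lambda(0.81)<0.2532$ and $\Lambda(1-)=1/2$. Thus
\[
\Lambda(x)\le0.217x+0.173(x-0.36)^++0.173\cdot1_{\{x\ge0.81\}}+0.5\cdot1_{\{x\ge1\}} .
\]
The functions $x^2\E(Z^2-x^2)^+$ and $x^4\bar\Psi(x)$ are log-concave on $(0,\infty)$. Their maxima, attained near $1.27$ and $1.81$, are $0.527\ldots$ and $0.754\ldots$. Diagonalising $V$ and applying Jensen's inequality, we get
\[
\E(V-0.36)^+\le\E(\theta Z^2-0.36)^+\le0.53\,\theta^2/0.36 .
\]
Lemma \ref{lem:known}(iv) gives $\Pr(V\ge x)\le0.76\,\theta^2/x^2$ for $x\ge0.81$. Altogether,
\[
\E\Lambda(V)\le p(\theta):=0.217\,\theta+0.84\,\theta^2 .
\]

By \eqref{eq:loss} it remains to show that $p(\theta)\le\Gamma:=1-\Psi(1)/\Psi(w)$. Of two values of $s$ with the same $\theta$, the larger has the smaller $\Gamma$, so assume $s\ge1/e$. On this branch
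\[
\frac{d\Gamma}{d\theta}=\frac{\Psi(1)\,w^3\psi(w)}{2\Psi(w)^2(1-2\log w)} .
\]
The logarithmic derivative of this expression with respect to $\log w$ is
\[
3-w^2-\frac{2w\psi(w)}{\Psi(w)}+\frac2{1-2\log w}\ge3-e>0 .
\]
So $\Gamma$ is convex in $\theta$. Three of its tangents, listed to four decimals, give affine minorants:
\[
\begin{array}{c|ccc|cc}
s&\theta&\Gamma&d\Gamma/d\theta&\text{minorant}&\text{used on}\\\hline
1&0&0&0.3544&0.354\,\theta&[0,0.16]\\
0.7&0.2497&0.1111&0.6000&0.6\,\theta-0.039&[0.16,0.29]\\
0.6&0.3065&0.1501&0.8068&0.8\,\theta-0.096&[0.29,0.37]
\end{array}
\]
Since $p$ is convex, with $p(0)=0$, $p(0.16)<0.0563$, $p(0.29)<0.1336$ and $p(0.37)<0.1953$, it lies below each minorant on the stated interval.
\end{proof}

\begin{Prop}\label{prop:unique}
If $z>z_*$ and $\mu\ne\delta_{1/2}$, then $G_\mu(z)>\Psi(z)$.
\end{Prop}

\begin{proof}
Suppose $G_\mu(z)=\Psi(z)$. By Lemma \ref{lem:known}(ii) and \eqref{eq:zstar}, $G_\mu=\Psi$ on $[z_*,z]$. Take $g$ smooth, nondecreasing and nonconstant, with $g'$ supported in $(z_*,z)$. Then $\mu$ maximises $\nu\mapsto\E g(T_\nu)$, and
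\begin{equation}\label{eq:gpos}
\E g''(T_\mu)=\int g''\psi=\int xg'(x)\psi(x)\,dx>0 .
\end{equation}
Let $u,u_0\in\operatorname{supp}\mu$, and let $\pi,\pi_0$ be the normalised restrictions of $\mu$ to neighbourhoods of these points. Differentiate twice along $\mu+\epsilon(\pi-\pi_0)$ and then shrink the neighbourhoods. This yields
\begin{equation}\label{eq:second}
\E\big[g''(T_\mu)(|\beta(u)|-|\beta(u_0)|)^2\big]\le0 .
\end{equation}
If the support is infinite, let $u$ tend to an accumulation point $u_0$. The square in \eqref{eq:second} equals $(\beta(u)-\beta(u_0))^2$ outside an event of vanishing probability. After normalisation, this increment is standard normal and asymptotically independent of $\beta$, since its covariance with each $\beta(x)$ tends to $0$. Dividing \eqref{eq:second} by its variance gives $\E g''(T_\mu)\le0$ in the limit, contrary to \eqref{eq:gpos}.

So the support is finite. Then $G_\mu(x)$ is the Gaussian measure of the $x$-dilate of a bounded set in finite dimension, and is analytic in $x>0$. Hence $G_\mu=\Psi$ on $(0,\infty)$. Comparing means gives $\int2\sqrt{u(1-u)}\,d\mu=1$, that is, $\mu=\delta_{1/2}$.
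\end{proof}

\section{Optimal measures below the critical level}\label{sec:below}

We test the measures $\P^\lambda$ against the first-order condition for optimality. As in Shepp's study of $\int_0^1|B|$ \cite{She}, we use the Feynman--Kac formula for the Airy operators $\cH_w=-\frac12\partial_x^2+w|x|$. The lowest eigenvalue of $\cH_w$ is $e_0w^{2/3}$, with $e_0>0$. Let $W$ be a standard Brownian motion and $g_a(x)=(2\pi a)^{-1/2}e^{-x^2/(2a)}$. Define $r_a(s,\cdot)$ as the density of the measure $\E[g_a(W_s);\int_0^s|W|\in dy]$, and put $r=r_1$. By scaling,
\begin{equation}\label{eq:scale}
r_a(s,y)=a^{-2}\,r(s/a,\,y/a^{3/2}).
\end{equation}

\begin{Lem}\label{lem:airy}
\begin{enumerate}[(i)]
\item Fix $a\in(0,1/2)$. Uniformly over continuous functions $w\ge1/2$ and $\operatorname{Re}\theta>0$,
\[
\Big|\E\exp\Big(-\theta\int_a^{1-a}w|B|\Big)\Big|\le Ce^{-c|\theta|^{2/3}} .
\]
\item The density $r$ exists and is smooth on $(0,\infty)\times\R$, with all derivatives bounded for $s$ in compact sets. It is positive and real analytic on $(0,\infty)^2$.
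\end{enumerate}
\end{Lem}

\begin{proof}
Put $\zeta=\theta^{2/3}$. Suppose first that $w$ takes values $w_1,\dots,w_n$ on consecutive intervals of lengths $s_1,\dots,s_n$. For $\theta>0$, Feynman--Kac and scaling show that the expectation in (i) equals
\[
\sqrt{2\pi\zeta}\int g_{a\zeta}\;e^{-\zeta s_1\cH_{w_1}}\cdots e^{-\zeta s_n\cH_{w_n}}g_{a\zeta}\,dx .
\]
This is holomorphic for $\operatorname{Re}\zeta>0$. In the sector $|\arg\theta|\le5\pi/8$ we have $\operatorname{Re}\zeta\ge c|\zeta|$ and $\|g_{a\zeta}\|_2\le C|\zeta|^{-1/4}$. The spectral theorem now gives (i) for step functions, and the general case follows by approximation.

Likewise, the measure defining $r(s,\cdot)$ has Laplace transform $\sqrt\zeta\,(e^{-\zeta s\cH_1}g_\zeta)(0)$. Comparison with the heat kernel gives
\[
\|e^{-\tau\cH_1}\|_{L^2\to L^\infty}\le C(\operatorname{Re}\tau)^{-1/4}e^{-c\operatorname{Re}\tau}.
\]
So the transform is holomorphic and $O(e^{-c|\theta|^{2/3}})$ in the same sector, also for complex $s$ near any positive number. Fourier inversion gives smoothness and the bounds. For $y>0$ the inversion contour can be moved to the rays $\arg\theta=\pm5\pi/8$, which gives joint analyticity. Finally, $r(s,\cdot)$ is a multiple of the density of the $L^1[0,s]$ norm of a Brownian bridge of length $s+1$. It is therefore positive on $(0,\infty)$ by Lemma \ref{lem:known}(i).
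\end{proof}

\begin{Prop}\label{prop:mix}
The set of $\alpha$ for which some $\P^\lambda$ with $\lambda<1$ is $\alpha$-optimal is an at most countable subset of $(0,1/2)$.
\end{Prop}

\begin{proof}
First let $\lambda=0$, and let $\nu$ be uniform on $[\epsilon,1]$. Outside an event of probability $o(\epsilon)$ we have $T_\nu\ge(T_\cU-\epsilon^{5/4})/(1-\epsilon)$. By Lemma \ref{lem:approx}, $q_\nu(\alpha)\ge(1+\epsilon)q_\cU(\alpha)-o(\epsilon)$. So $\P^0$ is never optimal.

Now suppose $\P^\lambda$ is $\alpha$-optimal, with $a=\lambda/2\in(0,1/2)$, and put $\ell=1-2a$. The variable $\mathcal A=\int_a^{1-a}|B|$ has a smooth density $f$ by Lemma \ref{lem:airy}(i). Let $A$ be its $\alpha$-quantile.

\emph{Step 1: the first-order condition.}
For $\chi\in C_c^\infty(a,1-a)$ put $Y=\int\chi''|B|$. As $\int\chi''=0$, optimality implies that $\Pr(\mathcal A+\epsilon Y\le A)$ has a local minimum at $\epsilon=0$. On $\operatorname{Re}\theta=1$ and for small $\epsilon$, the transform $\E e^{-\theta(\mathcal A+\epsilon Y)}$ is $O(e^{-c|\theta|^{2/3}})$, and its second $\epsilon$-derivative is $O(|\theta|^2)$. By interpolation its first $\epsilon$-derivative is also $O(e^{-c|\theta|^{2/3}})$, with a smaller $c$. We may thus differentiate the inversion formula, and obtain
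\begin{equation}\label{eq:foc}
\int_{\operatorname{Re}\theta=1}e^{\theta A}\,\E[Ye^{-\theta\mathcal A}]\,d\theta=0 .
\end{equation}

For $\theta>0$ let $L_s=e^{-s\cH_\theta}g_a$. For $s>0$ this function is even, is smooth and rapidly decreasing on $[0,\infty)$, and satisfies $\partial_sL_s=\frac12L_s''-\theta xL_s$ there, with $L_s'(0)=0$. Write $L=L_s$ and $R=L_{\ell-s}$. By the Markov property,
\[
m(s):=\E[|B(a+s)|e^{-\theta\mathcal A}]=2\sqrt{2\pi}\int_0^\infty xLR\,dx .
\]
Integration by parts gives $m'=-\sqrt{2\pi}\int_0^\infty(L'R-LR')\,dx$, and then
\[
m''=\theta\,\E e^{-\theta\mathcal A}+\tfrac12\sqrt{2\pi}\,(L''R+LR'')(0).
\]
Here $\frac12L_s''(0)=\partial_sL_s(0)$, and $L_s(0)$ is the Laplace transform of $r_a(s,\cdot)$. Continue the identity $\E[Ye^{-\theta\mathcal A}]=\int\chi(a+s)m''(s)\,ds$ analytically in $\theta$ and insert it in \eqref{eq:foc}. Since $\chi$ is arbitrary,
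\[
f'(A)+\sqrt{2\pi}\,(\partial_s+\partial_{s'})\big(r_a(s,\cdot)*r_a(s',\cdot)\big)(A)=0
\]
whenever $s,s'>0$ and $s+s'=\ell$. Put $(s_0,y_0)=(\ell/a,A/a^{3/2})$; this point determines $a$, $A$ and hence $\alpha$. By \eqref{eq:scale}, the function
\[
\Xi(s)=(\partial_s+\partial_{s'})\big(r(s,\cdot)*r(s',\cdot)\big)(y_0)\Big|_{s'=s_0-s}
\]
is constant on $(0,s_0)$, and its value is a negative multiple of $f'(A)$.

\emph{Step 2: expansion at $s=0$.}
With $I=\int_0^1|W|$, the convolution above equals
\[
\E\big[g_1(\sqrt s\,W_1)\,r(s',y_0-s^{3/2}I)\big].
\]
By Lemma \ref{lem:airy}(ii) this is a smooth function of $(\sqrt s,s')$ up to $s=0$, so its Taylor expansion can be differentiated termwise. Write $\E[I^kg_1(\sqrt sW_1)]\sim\sum_nc_{k,n}s^n$, and note that $c_{k,0}>0$. We get the asymptotic series
\begin{equation}\label{eq:series}
\Xi(s)\sim\sum_{k,n,j\ge0}\frac{(-1)^{k+j}c_{k,n}}{k!\,j!}\Big(\frac{3k}2+n-j\Big)s^{\frac{3k}2+n+j-1}\,\partial_s^j\partial_y^kr(s_0,y_0).
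\end{equation}
For each integer $M\ge0$ the coefficient of $s^{M+1/2}$ must vanish. It involves only odd $k=2i+1$, for which $3k/2+n-j\ne0$. With $h=\partial_yr$, the point $(s_0,y_0)$ therefore satisfies
\begin{equation}\label{eq:rel}
\sum_{3i+j\le M}\gamma_{M,i,j}\,\partial_s^j\partial_y^{2i}h=0,\qquad M=0,1,2,\dots,
\end{equation}
where the $\gamma_{M,i,j}$ are universal constants, nonzero when $3i+j=M$.

\emph{Step 3: $\alpha<1/2$.}
The case $M=0$ says that $\partial_yr(s_0,y_0)=0$. Since $\sqrt a\,g_a$ is nondecreasing in $a$, so is $\sqrt a\,r_a$. By \eqref{eq:scale} this means $\frac32r+s\partial_sr+\frac32y\partial_yr\le0$. Hence $\partial_sr(s_0,y_0)<0$. As $c_{0,1}=-c_{0,0}/2$, the constant term in \eqref{eq:series} is $c_{0,0}(\partial_sr-r/2)(s_0,y_0)<0$. Thus $f'(A)>0$.

On the other hand, the distribution function of $\mathcal A$ is $\Phi\circ\eta$ with $\eta$ concave. So $f'=\phi(\eta)(\eta''-\eta\,\eta'^2)\le0$ wherever $\eta\ge0$. It follows that $\alpha<1/2$.

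\emph{Step 4: \eqref{eq:rel} has at most countably many solutions in $(0,\infty)^2$.}
Suppose not. The analytic function $h$ is not identically zero, so for some $n\ge1$ it vanishes to order exactly $n$ at uncountably many solutions. Choose one of these that is an accumulation point of the others. Some derivative of $h$ of order $n-1$ has nonzero gradient there. Locally its zero set is a regular analytic arc $\mathcal C$, which contains the nearby solutions of order $n$. By the identity theorem, after shrinking $\mathcal C$, the relations \eqref{eq:rel} hold on $\mathcal C$ and $h$ vanishes to order exactly $n$ on $\mathcal C$.

Differentiating along $\mathcal C$ shows that the nonzero multilinear form $D^nh$ vanishes whenever one argument is tangent to $\mathcal C$. The relation $M=n$ reduces to $\partial_s^nh=0$. So the tangent is everywhere parallel to the $s$-axis, and $\mathcal C$ lies in a line $y=y_1$. The relations $M=3i$ now give $\partial_y^{2i}h=0$ on $\mathcal C$, by induction on $i$: all their other terms are $s$-derivatives of functions already known to vanish on $\mathcal C$. For $(s,y_1)\in\mathcal C$, the analytic function $r(s,y_1+\cdot)$ is therefore even on $(-y_1,y_1)$. Hence $r(s,2y_1)=r(s,0)=0$, contradicting positivity.
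\end{proof}

The uniform law does appear in the limit $\alpha\downarrow0$. Small ball constants for a fixed weight are known, see \cite{LL}. Our weights vary with $\alpha$, so we give a proof, by the standard change of measure to a ground state diffusion.

\begin{Prop}\label{prop:small}
If $\alpha_n\to0$ and $\mu_n$ is $\alpha_n$-optimal, then $\mu_n\Rightarrow\cU$.
\end{Prop}

\begin{proof}
Let $t=t_n=q_{\mu_n}(\alpha_n)/2$, which tends to $0$ as $T_\mu\le\|\beta\|_\infty$. Put $\kappa=4e_0^3/27$. For $\zeta=\theta^{2/3}\ge1$,
\[
\E e^{-\theta\int_0^1|B|}=\sqrt{2\pi\zeta}\;e^{-\zeta\cH_1}(0,0)\le C\sqrt\zeta\,e^{-e_0\zeta}.
\]
Optimality and Chernoff's bound with $\theta=(2e_0/(3t))^3$ give
\begin{equation}\label{eq:small}
\limsup t^2\log G_{\mu_n}(2t)\le\limsup t^2\log G_\cU(2t)\le-\kappa .
\end{equation}

Suppose $\mu_n\Rightarrow\mu\ne\cU$ along a subsequence. Choose a smooth $h_0$ with $\int h_0\,d\mu<0<\int h_0\,d\cU$. For small $\epsilon$, the function $h=1+\epsilon h_0$ is positive, with $\int h\,d\mu<1$ and $\int h^{-2}d\cU<1$.

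Let $\varphi>0$ be the normalised ground state of $\cH_1$. The virial identity gives $\int|x|\varphi^2=\int\varphi'^2=2e_0/3$. Put $b=\varphi'/\varphi$ and let $dY=b(Y)ds+dW$, $Y_0=0$. This diffusion is ergodic with invariant density $\varphi^2$, and coupling $|Y|$ with its stationary version shows $\E|Y_s|\le2e_0/3$. With $\eta=3t/(2e_0)$ and $\tau(u)=\int_0^u(\eta h)^{-2}$, the process $X_u=\eta h(u)Y_{\tau(u)}$ has unit diffusion coefficient and drift $\eta h'Y_\tau+b(Y_\tau)/(\eta h)$.

Let $\mathcal L$ be the density of the law of $X$ with respect to Wiener measure. By Girsanov's theorem and the ergodic theorem, $t^2\log\mathcal L(X)\to\kappa\int h^{-2}d\cU$ in probability. By Markov's inequality, $\Pr(\int|X|\,d\mu_n\le t)\ge1-\int h\,d\mu_n\ge c$ for large $n$. Hence
\[
\liminf t^2\log\Pr\Big(\int|W|\,d\mu_n\le t\Big)\ge-\kappa\int h^{-2}d\cU>-\kappa .
\]
By Anderson's inequality, replacing $W$ by $B$ can only increase this probability. This contradicts \eqref{eq:small}.
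\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Gaussian approximation is too coarse for parts (b) and (c) when $\mu$ is close to $\delta_{1/2}$. There we compare directly with a smooth interpolation of the binomial tail. For $K\sim\operatorname{Bin}(N,v)$ and $b_k=2(k-Nv)/\sqrt N$, define
\[
H_N(v,x)=\frac12+\frac1{2\pi}\int_{|t|\le\pi\sqrt N/2}\frac{\E\sin\big(t(b_K-x+N^{-1/2})\big)}{\sqrt N\sin(t/\sqrt N)}\,dt .
\]

\begin{Lem}\label{lem:H}
We have $H_N(v,b_k)=\Pr(K\ge k)$ for integers $k$. Uniformly for $v$ near $1/2$ and $x$ in compact sets:
\begin{enumerate}[(i)]
\item $H_N(v,x)\to\bar\Phi\big(x/\sqrt{4v(1-v)}\big)$ with all derivatives;
\item $H_N(1/2,x)=\bar\Phi(x-N^{-1/2})+O(1/N)$;
\item $\Pr(b_K\ge x)\le H_N(v,x)$ for large $N$;
\item $H_N(v,x)+H_N(1-v,x)\le2H_N(1/2,x)-c(v-1/2)^2$ for large $N$, if $x\ge2/3$.
\end{enumerate}
\end{Lem}

\begin{proof}
The first claim holds because the Dirichlet kernel $\sin((n+\frac12)\theta)/(2\sin\frac\theta2)$ has integral $\pi$ over $[-\pi,\pi]$ for integers $n\ge0$, and $-\pi$ for $n<0$.

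We have $\E e^{itb_K}=\chi_v(2t/\sqrt N)^N$, where $\chi_v(\theta)=(1-v)e^{-iv\theta}+ve^{i(1-v)\theta}$. For complex $v$ near $1/2$ and $|\theta|\le\pi$,
\[
\chi_v(\theta)=\cos(\theta/2)+O(|v-1/2|\theta^2),\qquad\text{so}\quad|\chi_v(\theta)|\le e^{-c\theta^2}.
\]
The integrand in $H_N$ thus extends holomorphically in $(v,x)$ and is bounded by $Ce^{-ct^2}$, locally uniformly. Dominated convergence and Cauchy's estimates give (i). For (ii), expand $\cos^N(t/\sqrt N)$ and the denominator. By (i), $H_N$ is eventually decreasing in $x$ on compact sets, which gives (iii). Finally, the left side of (iv) is symmetric about $v=1/2$, and by (i) its second derivative in $v$ is at most $-c$ near that point.
\end{proof}

\begin{Lem}\label{lem:far}
If $z>0$, $z^2\ge0.44$ and $0\le s<1$, then $\E|sz+\sqrt{2s(1-s)}\,Z|<z$.
\end{Lem}

\begin{proof}
With $y=z\sqrt{s/(2(1-s))}$, the left side minus the right equals
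\[
\frac{1-s}{z}\big(4y\,\E(Z-y)^+-z^2\big).
\]
The log-concave function $y\,\E(Z-y)^+$ has derivative $\phi(y)-2y\bar\Phi(y)$, which is negative at $0.7$. So it is maximised at some $y<0.7$, where it equals $y\phi(y)/2<0.35\,\phi(0.7)<0.11$.
\end{proof}

\begin{Prop}\label{prop:local}
For compact $J\subset[2/3,\infty)$ there are $N_0$ and an open neighbourhood $\mathcal V$ of $\delta_{1/2}$ such that, for $N\ge N_0$, $z\in J$ and $\mu\in\mathcal V$,
\begin{equation}\label{eq:tail}
\Pr(T_{\mu,N}\ge z)\le2H_N(1/2,z),
\end{equation}
with strict inequality if $\mu\ne\delta_{1/2}$.
\end{Prop}

\begin{proof}
It suffices to prove the claim eventually along any sequence with $N\to\infty$, $\mu\Rightarrow\delta_{1/2}$ and $z\to z_0$ in $J$. Let $v$ be a median of $\mu$, and put $d=d(u)=|u-v|$ and $\Delta=\int|u-v|\,\mu(du)$. Then $v\to1/2$ and $\Delta\to0$. Let $K=\#\{i\le N:U_i\le v\}$, so that $\beta_N(v)=b_K$. We show that eventually
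\begin{equation}\label{eq:half}
\Pr(T_{\mu,N}\ge z,\ b_K\ge0)\le H_N(v,z)-c\Delta .
\end{equation}
The reflection $u\mapsto1-u$ gives the same bound on $\{b_K\le0\}$, with $1-v$ in place of $v$. Lemma \ref{lem:H}(iv) then completes the proof. For $\Delta=0$, \eqref{eq:half} is Lemma \ref{lem:H}(iii), so assume $\Delta>0$.

\emph{Step 1: a monotone coupling.}
Independently of $K$ and of each other, take $U_i'$ uniform on $[0,v]$ and $U_i''$ uniform on $(v,1]$. Let $\beta^k$ be the process $\beta_N$ formed from $U_1',\dots,U_k',U_{k+1}'',\dots,U_N''$, and put $R_k=\int|\beta^k|\,d\mu-b_k$. Then $T_{\mu,N}$ has the law of $b_K+R_K$. As $\|\beta^{k+1}-\beta^k\|_\infty\le b_{k+1}-b_k$, the sequence $R_k$ is nonincreasing.

For $u\le v$ we have $\beta^k(u)=(1-d/v)b_k+\eta_u$, where $\sqrt N\eta_u/2$ is a centred $\operatorname{Bin}(k,1-d/v)$ variable. For $u>v$ we have $\beta^k(u)=(1-d/(1-v))b_k+\eta_u$, where $\sqrt N\eta_u/2$ is a centred $\operatorname{Bin}(N-k,d/(1-v))$ variable. So, uniformly for $0\le b_k\le z$,
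\[
\E\eta_u^4+\E|\beta^k(u)-b_k|^4\le Cd(d+1/N),\qquad|R_k|\le\int|\beta^k-b_k|\,d\mu .
\]
Use Jensen's inequality on $\{d\le\sqrt\Delta\}$, and Minkowski's inequality on the complement, whose mass is at most $\sqrt\Delta$. This gives
\begin{equation}\label{eq:four}
\E R_k^4\le C\Delta(\sqrt\Delta+1/N)=o(\Delta).
\end{equation}

Put $z_1=0.995z_0$, so that $z_1^2>0.44$. From now on let $k$ be the least integer with $b_k\ge z_1$, and put $R=R_k$. We use monotonicity when $K\ge k$, and \eqref{eq:four} with Markov's inequality when $0\le b_K<z_1$. The result is
\begin{equation}\label{eq:decouple}
\Pr(T_{\mu,N}\ge z,\ b_K\ge0)\le\Pr(b_K\ge z-R)+o(\Delta),
\end{equation}
where $R$ is independent of $K$.

\emph{Step 2: the variance of $R$.}
Let $M(x)=\mu([0,x))$ for $x\le v$ and $M(x)=\mu([x,1])$ for $x>v$. Moving a sample point from $x$ to $x'$ on the same side of $v$ changes $R$ by at most $2|M(x)-M(x')|/\sqrt N$. By the Efron--Stein inequality,
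\[
\Var R\le\frac4N\Big(\frac kv\int_0^vM^2+\frac{N-k}{1-v}\int_v^1M^2\Big)\le(4+o(1))\int_0^1M^2 .
\]
Now $\int M=\Delta$, and $M\le1/2$ because $v$ is a median. Also $M(x)\le\sqrt\Delta$ when $|x-v|>\sqrt\Delta$. Hence
\begin{equation}\label{eq:var}
\Var R\le2\int(d\wedge\sqrt\Delta)\,d\mu+o(\Delta).
\end{equation}

\emph{Step 3: the mean of $R$.}
Write $\E R=\int e\,d\mu$, where $e(u)=\E|\beta^k(u)|-b_k$. For $m>0$ we have $0\le\E|m+\eta_u|-m\le2\E\eta_u^4/m^3$. So, uniformly for $d\le1/8$,
\[
e(u)=-d\,\big(2z_1+O(d)+o(1)\big).
\]
As $2z_1>z_0$, there is $d_0>0$ such that eventually $e(u)+z_0d\le-cd$ for $d\le d_0$. For $d>d_0$, put $s=1-|2u-1|$, which is eventually at most $1-d_0$. The central limit theorem and Lemma \ref{lem:far} give, uniformly in such $u$,
\[
e(u)=\E|sz_1+\sqrt{2s(1-s)}\,Z|-z_1+o(1)\le-c .
\]
Thus $|e(u)|\le Cd$ and $e(u)+z_0(d\wedge\sqrt\Delta)\le-cd$ for all $u$. In particular $(\E R)^2=O(\Delta^2)$. With \eqref{eq:var} and \eqref{eq:four} we obtain
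\[
\E R+\tfrac12z_0\E R^2\le-c\Delta,\qquad|\E R|+\E R^2=O(\Delta),\qquad\E|R|^3=o(\Delta).
\]

\emph{Step 4: conclusion.}
By Lemma \ref{lem:H}(i), (iii) and Taylor's formula,
\[
\Pr(b_K\ge z-x)\le H_N(v,z)-x\,\partial_zH_N(v,z)+\tfrac12x^2\partial_z^2H_N(v,z)+C|x|^3
\]
for $|x|\le1$. Enlarging $C$ makes this true for all $x$. Here $-\partial_zH_N\to\phi(z_0)$ and $\partial_z^2H_N\to z_0\phi(z_0)$. Take $x=R$ and average. By \eqref{eq:decouple} and Step 3 this gives \eqref{eq:half}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bounds on $\alpha_*$ were proved in Section \ref{sec:bridge}. Part (e) follows from Lemma \ref{lem:approx}, compactness of $\mathfrak P$ and Proposition \ref{prop:small}.

(a) The first assertion is \eqref{eq:zstar}, and uniqueness for $\alpha>\alpha_*$ is Proposition \ref{prop:unique}. Take $\mathcal V$ from Proposition \ref{prop:local} with $J=[2/3,1]$. Letting $N\to\infty$ gives $G_\mu\ge\Psi$ on $J$ for $\mu\in\mathcal V$. If $\mu$ is $\alpha$-optimal with $1/2\le\alpha<\alpha_*$, then $z=q_\mu(\alpha)$ lies in $(z_\alpha,z_*]\subset J$, and $G_\mu(z)=\alpha<\Psi(z)$. So $\mu\notin\mathcal V$. A limit point of these measures as $\alpha\uparrow\alpha_*$ is $\alpha_*$-optimal and differs from $\delta_{1/2}$.

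(d) By (a) and Proposition \ref{prop:mix}, no $\P^\lambda$ is optimal at these levels. By continuity in $\lambda\in[0,1]$, their limiting quantiles stay a positive distance below the maximum. So \eqref{eq:ctw} fails for small $\epsilon$.

(b) Take $\mathcal V$ from Proposition \ref{prop:local}. By Proposition \ref{prop:unique} and compactness, $G_\mu(z)\ge\Psi(z)+c$ for all $\mu\notin\mathcal V$ and all $z$ in a neighbourhood of $J$. By Lemmas \ref{lem:known}(iii) and \ref{lem:H}(ii), \eqref{eq:tail} therefore holds strictly for these $\mu$ too, once $N$ is large. For $z=2\sqrt Nt$ with $N(t+1/2)\in\mathbb Z$, its right side is the stated binomial sum, which is the tail probability under $\P^1$.

(c) Let $t_N=Q_N(\alpha;\P^1)$. Then $N(t_N+1/2)\in\mathbb Z$ and $2\sqrt Nt_N\to z_\alpha>z_*$. By (b), for large $N$ and all $\P$,
\[
\P^\otimes\big(\cW(\hat\P_N,\P)\ge t_N+1/N\big)\le(\P^1)^\otimes\big(\cW(\hat\P_N,\P^1)>t_N\big)\le1-\alpha .
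\]
So $Q_N^*(\alpha)\le t_N+1/N$.

Fix $\epsilon\in(0,1/3)$. As \eqref{eq:tail} holds for all $\mu$ when $z$ is near $z_\alpha$, Lemma \ref{lem:H}(ii) gives
\begin{equation}\label{eq:upper}
2NQ_N^*(\alpha)\le z_\alpha\sqrt N+1+\epsilon\quad\text{for large }N.
\end{equation}
The increments of $z_\alpha\sqrt N$ tend to zero. So for infinitely many even $N$ there is an odd $j$ with $z_\alpha\sqrt N-(j-1)\in(\epsilon,2\epsilon)$. Take $\mu=\delta_v$ with $v=1/2+1/(2N)$, and $z=j/\sqrt N$. Then $z$ is one of the points $b_k$ for both $v$ and $1-v$. By Lemma \ref{lem:H}, for large such $N$,
\begin{align*}
\Pr(T_{\mu,N}\ge z)&=H_N(v,z)+H_N(1-v,z)\\
&=\bar\Psi\big((j-1)/\sqrt N\big)+O(1/N)>1-\alpha .
\end{align*}
Thus $2NQ_N^*(\alpha)\ge j>z_\alpha\sqrt N+1-2\epsilon$. With \eqref{eq:upper}, this identifies the upper limit. Finally, $2Nt_N$ is an even integer, and it is less than $j+1$ by \eqref{eq:upper}. So $2Nt_N\le j-1$, and $Q_N^*(\alpha)-t_N\ge1/(2N)$.
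\end{proof}

\section{Applications \& outlook}\label{sec:app}

The confidence region in \cite[Theorem 5.1]{CTW} has radius $z_\alpha/(2\sqrt N)$, and its asymptotic error probability is matched to $1-\alpha$ only as $\alpha\to1$. Theorem \ref{thm:main}(c) gives uniform validity at a fixed level, together with the best possible continuity correction.

\begin{Cor}
Let $\alpha>\alpha_*$, for instance $\alpha\ge0.683$, and let $\gamma>1/2$. Then for all large $N$
\[
\inf_{\P\in\mathfrak P}\P^\otimes\Big(\cW(\hat\P_N,\P)\le\frac{z_\alpha}{2\sqrt N}+\frac\gamma N\Big)\ge\alpha .
\]
If $\gamma<1/2$, this fails for infinitely many $N$.
\end{Cor}

By Kantorovich--Rubinstein duality, this radius also gives simultaneous confidence intervals for the means of all $1$-Lipschitz functions.

The three-point example in Section \ref{sec:bridge} suggests an exact value for the critical level, which we have not proved.

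\begin{conj}
The constant $z_*$ is the least $z>0$ such that
\[
\Psi\big(z/\sqrt s\big)\,\Psi\big(z/\sqrt{s(1-s)}\big)\ge\Psi(z)\quad\text{for all }s\in(0,1).
\]
In particular $\alpha_*\approx0.508$, and some law on $\{0,1/2,1\}$ other than $\P^1$ is $\alpha_*$-optimal.
\end{conj}

We also expect the countable exceptional set in Theorem \ref{thm:main}(d) to be empty.

\end{document}
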